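# Sleeping Experts and DNF Are Harder than $n^{\log n}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sleeping experts problem, an adversary decides in every round which of $n$ actions are available and what they pay. The decision-maker competes with the best ranking of the actions. Kanade and Steinke (2011) showed that polynomial time and regret $\mathrm{poly}(n)T^{1-\delta}$ would make DNF efficiently PAC learnable. To our knowledge, every conditional lower bound since proved for either problem leaves open a solution with $n^{O(\log n)}$ in place of the polynomials.

We rule out such a solution, assuming that planted constraint satisfaction problems over a fixed alphabet are hard for quasi-polynomial circuits below their spectral threshold. For some constant $c>0$, every quasi-polynomial-time algorithm has regret $T/n^{o(1)}$ at every horizon $T$ from $n$ to $n^{(\log n)^{1+c}}$. Under the same assumption, PAC learning DNF takes time $n^{(\log n)^{1+c}}$. It is therefore strictly harder than learning decision trees, and strictly harder than learning DNF under the uniform distribution.

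## 1 Introduction

An online decision problem is played for $T$ rounds. In each round a decision-maker selects one of $n$ actions, collects its payoff, and is then told what the other actions would have paid. Her *regret* is the amount by which she trails the best strategy in a fixed class.

In the *sleeping experts* problem, only some of the actions are on offer in a given round. The strategies are the rankings of the actions, and a ranking plays its first available action. Kleinberg et al. [KNMS08] observed that Hedge [FS97], run over all rankings, has regret $O(\sqrt{Tn\log n})$. They asked whether an efficient algorithm can have no regret when an adversary controls both availability and payoffs.

Kanade and Steinke [KS11] proved that a polynomial-time algorithm with regret $\mathrm{poly}(n)T^{1-\delta}$ would PAC learn DNF in polynomial time. Several average-case assumptions are now known to exclude such a learner. The strongest quantitative bound we know is due to Vardi [Var26]. Assuming exponential hardness of learning with errors, he excludes time $n^{o(\log n/(\log\log n)^2)}$, already for decision trees.

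There are good reasons why these results do not pass $n^{\log n}$. Decision trees can be learned in time $n^{O(\log n)}$ [EH89], and so can DNF under the uniform distribution [Ver90]. If only $O(\log n)$ actions are available per round, one copy of Hedge for each available set gives regret $n^{O(\log n)}\sqrt T$. Our main result is that the general problem lies beyond this bound.

**Theorem 1.** *Assume the planted CSP hypothesis (Hypothesis 3). There is a constant $c>0$ such that the following holds for every quasi-polynomial-time sleeping experts algorithm and all large $n$. For every $T$ with $n\le T\le n^{(\log n)^{1+c}}$, there is an oblivious sequence of $T$ rounds, with payoffs in $\{0,1\}$, on which the expected regret is at least*
$$T\cdot 2^{-(\log n)^{1-c}}.$$

Taking $T$ at the top of this range shows that no quasi-polynomial-time algorithm has regret $n^{O(\log n)}T^{1-\delta}$ for a constant $\delta>0$. Even $n^{(\log n)^{1+c/2}}T^{1-\delta}$ is impossible. Our construction also applies to the learning problem in the theorem of Kanade and Steinke.

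**Theorem 2.** *Assume Hypothesis 3. There is a constant $c>0$ such that every quasi-polynomial-time algorithm that PAC learns $n$-term DNF over $n$ variables, under arbitrary distributions, uses more than $n^{(\log n)^{1+c}}$ examples for all large $n$. The learner may be improper.*

Both theorems are conditional, and our value of $c$ is very small. Weaker assumptions suffice for merely superpolynomial hardness, so the gain here is in the conclusion.

**Our contributions:** A planted CSP on $N$ variables whose constraints are $d$-wise uniform is believed to look random for up to about $N^{d/2}$ constraints. A DNF of width $w$, applied to one constraint, is a disjunction over $O(N^w)$ features. We construct a fixed DNF that distinguishes a $d$-wise uniform distribution from the uniform one almost perfectly, with $d$ strictly larger than $2w$. A single hidden disjunction can then decode polynomially more hidden bits than it has features.

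Our DNF also tolerates more error in its inputs than it makes in its output. It can therefore be composed with itself any number of times, and the gain in the exponent compounds. This gives $2^{(\log n)^{1+\Omega(1)}}$ hidden bits from $n$ features. A last stage gives up all but an $n^{-o(1)}$ advantage and multiplies the exponent by almost another $\log n$.

**Related Work:** Efficient no-regret algorithms exist when the payoffs are stochastic [KNMS08], when availability is stochastic [KMB09], and when two actions are available per round [HKS12]. Emamjomeh-Zadeh et al. [EWLK21] study approximate regret and extend the reduction of [KS11] to rounds with a single zero-loss action. Superpolynomial hardness of learning DNF has been derived from planted-structure assumptions [ABW10], random $k$-SAT [DS16], local pseudorandom generators [DV21], and sparse noisy parities [ABCM25]. DNF can be learned in time $2^{\tilde O(n^{1/3})}$ [KlS04].

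Several ingredients are borrowed. Our DNF uses monotone addressing, an idea from the counterexample of Alekseev et al. [AGG+25] to the generalised Linial–Nisan conjecture. Their distribution is only almost independent, whereas we need exact independence beyond twice the width. Multiplying an approximating polynomial by a parity to remove its low-degree part is a standard device. So is composing a local generator with itself (see, e.g., [ABCM25]). Encoding an assignment as a conjunction follows [DS16], and the game in Section 5 is that of [KS11].

**Organization.** Section 2 gives the model and the hypothesis. Section 3 constructs the DNF, and Section 4 composes it with itself. Sections 5 and 6 prove Theorems 1 and 2. Appendix A verifies the hypothesis for low-degree tests.

## 2 Setting and Notation

Let $A$ be a set of $n$ actions. In round $t$ the decision-maker sees a nonempty set $S^t\subseteq A$, chooses $a^t\in S^t$, and then sees the payoff function $p^t:S^t\to[0,1]$. For a ranking $\sigma$ of $A$, let $\sigma(S)$ be the first element of $S$. Put
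$$P_{\rm DM}=\sum_{t=1}^T p^t(a^t),\qquad P_\sigma=\sum_{t=1}^T p^t(\sigma(S^t)).$$
The adversary is oblivious, meaning that the sequence $(S^t,p^t)_{t\le T}$ is fixed in advance. The expected regret on a sequence is $\max_\sigma P_\sigma-\mathbb E[P_{\rm DM}]$.

Logarithms are to base 2. *Quasi-polynomial* means at most $2^{(\log n)^C}$ for some constant $C$. Algorithms may be randomized and non-uniform, and may know $T$.

### 2.1 Planted Constraint Satisfaction

Let $q$ be prime and let $Q$ be a distribution on $\mathbb F_q^k$. It is *$d$-wise uniform* if any $d$ of its coordinates are jointly uniform. We write $U$ for the uniform distribution, with the arity understood from context.

A *$Q$-constraint on* $z\in\mathbb F_q^N$ is a random pair
$$(e,s)=(e,\;z_e+u).$$
Here $e$ is a uniform tuple of $k$ distinct indices, $z_e=(z(e_1),\dots,z(e_k))$, and $u\sim Q$ is independent of $e$. The distribution of a $U$-constraint does not depend on $z$.

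**Hypothesis 3** (Planted CSP)**.** *Fix a prime $q$, integers $k>d\ge2$, and a $d$-wise uniform distribution $Q$ on $\mathbb F_q^k$ that gives probability zero to at most one point. For every constant $C$ and all large $N$, no circuit of size $2^{(\log N)^C}$ has advantage at least $1/2$ in distinguishing $\lfloor N^{d/2}\rfloor$ independent $Q$-constraints on a uniformly random $z$ from the same number of $U$-constraints.*

Spectral algorithms need about $N^{(d+1)/2}$ constraints or more. Feldman, Perkins and Vempala [FPV15] proved the corresponding statistical-query lower bound for Boolean planted CSPs. Kothari et al. [KMOW17] proved sum-of-squares lower bounds for the associated refutation problems. The condition on the support excludes noiseless linear equations and similar algebraic structure.

We use the hypothesis for just two fixed distributions, both over an alphabet of large constant size. Its constant advantage can be reduced in the usual way.

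**Lemma 4.** *Under Hypothesis 3, circuits of size quasi-polynomial in $N$ that are given at most $N^{d/2-1}$ constraints have advantage at most $N^{-1/3}$, for all large $N$.*

*Proof.* Suppose a circuit has larger advantage. From an instance with $\lfloor N^{d/2}\rfloor$ constraints, take $N$ disjoint batches of the size the circuit expects. For each batch draw a fresh uniform $z'$ and replace every $(e,s)$ by $(e,s+z'_e)$. The batches are now independent instances, either all planted or all uniform.

Run the circuit on each batch, and compare its acceptance frequency with the midpoint of its two acceptance probabilities. By Hoeffding's inequality this test errs with probability at most $\exp(-N^{1/3}/2)$. Fixing its coins contradicts the hypothesis. □

## 3 A DNF That Defeats Independence of Twice Its Width

An *atom* over a vector $u\in\mathbb F_q^k$ is a statement $[u_l=\alpha]$. In Sections 3 and 4, a DNF is an OR of terms, each an AND of atoms, with no negations. Its *width* is the largest number of atoms in a term.

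We will evaluate DNFs when the atoms on a set $J$ of coordinates may be reported wrongly. We say that $f$ *surely accepts* $(u,J)$ if $u$ satisfies a term that mentions no coordinate of $J$. It *surely rejects* $(u,J)$ if every term has a false atom on a coordinate outside $J$. In either case, the reports on $J$ cannot change the value of $f$.

A random set $J$ is *$\eta$-spread* if $\Pr[J_0\subseteq J]\le\eta^{|J_0|}$ for every fixed set $J_0$.

**Proposition 5.** *There are a prime $q\geq 11$, integers $k$ and $b\ge2$, a number $\eta\in(0,1)$, a DNF $f$ over $\mathbb F_q^k$ of width at most $95b$, and a $194b$-wise uniform distribution $Q$ of full support with the following property. For every $\eta$-spread set $J$ independent of $u$,*
$$\Pr_{u\sim U}[f\text{ surely accepts }(u,J)]\ge1-\frac{\eta}{2q},\qquad \Pr_{u\sim Q}[f\text{ surely rejects }(u,J)]\ge1-\frac{\eta}{2q}.$$

The proposition is unconditional. We give the construction and then derive it from Lemmas 8 and 9. Asymptotic notation in this section refers to $b\to\infty$, and at the end we fix one large $b$.

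Let $q$ be a prime with $100b<q\le200b$, and set
$$j=\lceil b^{3/4}\rceil,\qquad r=8j,\qquad R=q^{r+2},\qquad \eta=2^{-b^{1/3}}.$$
Note that $r=o(b)$ and $R=2^{o(b)}$.

**The coordinates.** The first $100b$ coordinates are *selectors*. Fix $\Gamma\subseteq\mathbb F_q$ of size $\lceil0.3q\rceil$, and let $X$ be the set of selectors whose value lies in $\Gamma$. Uniform selectors belong to $X$ independently, each with probability $\pi=|\Gamma|/q\in[0.3,\,0.3+1/q]$.

An *address* is a set $I$ of $30b-2j$ selectors. Each address owns $R$ *blocks* of $65b$ further coordinates, and all blocks are disjoint.

Let $V$ be an $r\times65b$ Vandermonde matrix with distinct nodes in $\mathbb F_q$. The *syndrome* of a block with contents $x$ is $Vx\in\mathbb F_q^r$. The matrix $V$ has rank $r$. Its row space consists of evaluations of polynomials of degree less than $r$, so every nonzero vector in the row space has more than $65b-r$ nonzero entries.

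**The formula.** The DNF $f$ says that some address $I\subseteq X$ owns a block with syndrome zero. A term specifies values in $\Gamma$ for the selectors in $I$, and a vector of $\ker V$ for one block of $I$. The width is at most $30b+65b=95b$.

To define the distribution, we need a function that recognizes when $X$ is near a given address, yet is uncorrelated with any $64b+2r$ selectors. We use the following known approximation.

**Theorem 6** ([BCWZ99])**.** *For $2^{-K}\le\delta\le1/3$, there is a real polynomial of degree $O(\sqrt{K\log(1/\delta)})$ that is within $\delta$ of the AND function at every point of $\{0,1\}^K$.*

**Lemma 7.** *For every address $I$ there is a real function $\psi_I(X)$ such that*

*(i) $\big|\psi_I(X)-\mathbb I(|X\triangle I|\le5j)\big|\le1/R$ for every $X$, and*

*(ii) when the selectors are uniform, $\mathbb E[\psi_I(X)\,g]=0$ for every function $g$ of at most $64b+2r$ selectors.*

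*Proof.* At most $(100b+1)^{5j}\le q^{5j}$ sets $Y$ satisfy $|Y\triangle I|\le5j$. Fix one of them. Apply Theorem 6 with $\delta=1/(Rq^{5j})$, negating the inputs outside $Y$. This gives a polynomial $P_Y$ in the membership bits of $X$ that is within $\delta$ of $\mathbb I(X=Y)$. Its degree is $O(\sqrt{bj\log q})=o(b)$.

Form disjoint groups of selectors as follows. Each element of $Y$ is a group by itself. The complement of $Y$ is split into pairs, with at most one selector left over. Since $|Y|\ge30b-7j$, the number of groups is at least
$$\frac{100b+|Y|-1}{2}\ge65b-4j.$$

For a group $G$, the event $X\cap G=Y\cap G$ has probability $p_G\in\{\pi,(1-\pi)^2\}$, and both values are at most $1/2$. Let $\phi_G$ equal $1$ on this event and $-p_G/(1-p_G)$ off it. Then $\phi_G$ has mean zero and $|\phi_G|\le1$.

The function $P_Y\prod_G\phi_G$ is still within $\delta$ of $\mathbb I(X=Y)$. Let $\psi_I$ be the sum of these functions over all $Y$. This gives (i).

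For (ii), expand $P_Y$ into monomials. A monomial and $g$ together involve at most $64b+o(b)$ selectors, so they miss some group $G$. The factor $\phi_G$ is then independent of all the other factors, and the expectation is zero. □

**The distribution.** Define
$$\theta_I(X)=\frac1R+\Big(1-\frac2R\Big)\psi_I(X).$$
By Lemma 7(i), $\theta_I(X)\in[0,1]$ always, and $\theta_I(X)\ge1-2/R$ when $|X\triangle I|\le5j$.

We sample a distribution $Q_0$ as follows. First draw the selectors uniformly. Then, independently for each address $I$, choose the syndromes of its $R$ blocks in one of two modes.

- *Equal mode*, with probability $\theta_I(X)$: all $R$ blocks receive the same uniformly random syndrome.
- *Balanced mode*, otherwise: each element of $\mathbb F_q^r$ is used exactly $q^2$ times, in uniformly random order.

Finally, fill each block independently with a uniform vector having the chosen syndrome.

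**Lemma 8.** *$Q_0$ is $194b$-wise uniform.*

*Proof.* It suffices to show that every nontrivial additive character $\chi$ supported on at most $194b$ coordinates has mean zero.

Suppose the coefficient vector of $\chi$ on some block is outside the row space of $V$. Given everything else, that block is uniform on a coset of $\ker V$, so the mean is zero. We may therefore assume that on every block it touches, $\chi$ is a nontrivial character of the syndrome. Each such block contributes more than $65b-r$ coordinates to the support. Hence at most two blocks are touched.

If no block is touched, the mean is zero because the selectors are uniform. Given the selectors, each single syndrome is uniform, and different addresses are independent. So the mean is also zero if one block is touched, or two blocks of different addresses.

There remains the case of two blocks of the same address $I$. Given the selectors, the joint law of their syndromes is an affine function of $\theta=\theta_I(X)$. It is invariant under applying one permutation of $\mathbb F_q^r$ to both syndromes, so it is determined by the probability that they coincide. At $\theta=1/R$ this probability is
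$$\frac1R+\Big(1-\frac1R\Big)\frac{q^2-1}{R-1}=q^{-r},$$
so at that value the pair is uniform.

The conditional mean of the block part of $\chi$ is thus a constant multiple of $\theta_I(X)-1/R$, and hence of $\psi_I(X)$. The selector part of $\chi$ involves at most $194b-2(65b-r)=64b+2r$ coordinates. Lemma 7(ii) finishes the proof. □

**Lemma 9.** *Let $J$ be $\eta$-spread and independent of $u$. Except with probability $2^{-\Omega(\sqrt b)}$, the formula $f$ surely accepts $(u,J)$ when $u\sim U$, and surely rejects it when $u\sim Q_0$.*

*Proof.* Under both distributions the selectors are uniform and $\mathbb E|X|\in[30b,30b+1]$. By Hoeffding's inequality, we may assume
$$30b-j\le|X|\le30b+j \tag{1}$$
at a cost of $2^{-\Omega(\sqrt b)}$ in probability.

We have $\eta^j\le2^{-b^{13/12}}$. So for any family of $2^{O(b)}$ sets of $j$ coordinates, chosen independently of $J$, the probability that $J$ contains a member of the family is at most $2^{-b}$. There are $2^{O(b)}$ blocks. We may therefore assume that $J$ contains fewer than $j$ selectors, and fewer than $j$ coordinates of each block.

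*The case $u\sim U$.* The number of blocks with syndrome zero at a given address is binomial with mean $q^2$. Except with probability $2^{100b}e^{-q^2/8}$, every address has at least $j$ of them. Choose $j$ such blocks at each address, as a function of $u$.

There are at most $2^{100b}(65b)^j=2^{O(b)}$ ways to pick an address and one coordinate from each of its chosen blocks. So we may assume that every address has a chosen block disjoint from $J$. By (1), $X\setminus J$ contains an address. Thus $f$ surely accepts.

*The case $u\sim Q_0$.* Suppose that all atoms of some term are true outside $J$, and let $I$ be the address of the term. Then $|I\setminus X|<j$, which with (1) gives $|X\triangle I|\le5j$. Also, some block of $I$ has the syndrome of a vector with at most $j$ nonzero entries. There are at most $\binom{65b}{j}q^j\le q^{2j}$ such syndromes.

Given $X$, at most $q^{5j}$ addresses satisfy $|X\triangle I|\le5j$. Each is in balanced mode with probability at most $2/R$. In equal mode, its common syndrome is one of those just counted with probability at most $q^{2j-r}$. The total probability is at most
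$$q^{5j}\big(2/R+q^{2j-r}\big)\le3q^{-j}.\qquad □$$

*Proof of Proposition 5.* Since $\eta/(4q)=2^{-O(b^{1/3})}$, we can fix $b$ so large that both error probabilities in Lemma 9 are at most $\eta/(4q)$. Let $Q$ draw from $U$ with probability $\eta/(4q)$ and from $Q_0$ otherwise. Then $Q$ has full support and satisfies the required error bound. It is $194b$-wise uniform by Lemma 8. □

## 4 Hiding Bits Behind a Disjunction

From now on $q,k,b,\eta,f$ and $Q$ are fixed, and asymptotic notation refers to $n\to\infty$. We encode a very long bit string as a sequence of subsets of $[n-1]$. Testing these subsets for disjointness from one hidden set reveals some of the bits. Without the hidden set, a quasi-polynomial circuit learns essentially nothing.

**Proposition 10.** *There is a constant $c_0>0$ such that the following holds for all large $n$. Put*
$$M=\big\lfloor2^{(\log n)^{2+c_0}}\big\rfloor,\qquad\rho=2^{-(\log n)^{1-c_0}}.$$
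*There is a random* key *$(H,\mathcal D_0,\mathcal D_1)$, where $H\subseteq[n-1]$ and $\mathcal D_0,\mathcal D_1$ are distributions on subsets of $[n-1]$, with two properties.*

*(i) With probability $1-o(1)$ the key is* good*: a set drawn from $\mathcal D_0$ always meets $H$, and a set drawn from $\mathcal D_1$ misses $H$ with probability at least $\rho$.*

*(ii) Assume Hypothesis 3. There is a distribution $\mathcal I$ on $M$-tuples of sets such that the following holds for every $y\in\{0,1\}^M$. Draw a key, and then draw $B^t\sim\mathcal D_{y^t}$ independently for $t\le M$. Quasi-polynomial circuits distinguish $(B^1,\dots,B^M)$ from $\mathcal I$ with advantage $o(1)$, uniformly in $y$.*

We describe the key, check its size in Lemma 11, and prove the two properties in Lemmas 12 and 13.

Let $\ell=(95b)^{400}$. Since $(96/95)^{400}>25$,
$$(96b)^{400}\ge25\ell. \tag{2}$$

We need one more constraint distribution. Put $\varphi(0)=1$ and $\varphi(\alpha)=-1/(q-1)$ for $\alpha\ne0$. Define $Q'$ on $\mathbb F_q^\ell$ by
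$$Q'(u)=q^{-\ell}\Big(1-\prod_{l=1}^{\ell}\varphi(u_l)\Big).$$
Because $\varphi$ has mean zero, $Q'$ is an $(\ell-1)$-wise uniform distribution. It vanishes exactly at $u=0$. So Hypothesis 3 applies to both $Q$ and $Q'$.

Let $m$ be the integer with $(3\ell)^m\le\log n<(3\ell)^{m+1}$, and put $D=400m$. Define
$$N_0=2^{2^m},\qquad N_i=\begin{cases}N_{i-1}^{96b}&1\le i\le D,\\ N_{i-1}^{\ell/5}&D<i\le D+m,\end{cases}\qquad h=\lceil\log\log N_D\rceil+1.$$

The key is built from independent uniform *tables* $z_i\in\mathbb F_q^{N_i}$, for $0\le i\le D+m$. A *feature* is a conjunction of at most $h\ell^m$ atoms over $z_0$. The hidden set $H$ consists of the features that $z_0$ satisfies. We identify a DNF over $z_0$ with its set of terms.

Layer $i$ encodes the table $z_i$ by constraints on $z_{i-1}$. For $i\le D$, it produces DNFs $F^i_{v,\alpha}$ over $z_0$ that are meant to equal $[z_i(v)=\alpha]$. We begin with $F^0_{v,\alpha}=[z_0(v)=\alpha]$.

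Given a constraint $(e,s)$ of arity $k$ on $z_{i-1}$, let $f^{i-1}[e,s]$ be the DNF obtained from $f$ by the substitution
$$[u_l=\beta]\ \longmapsto\ F^{i-1}_{e_l,\;s_l-\beta}$$
followed by multiplying out. Figure 1 gives the full construction. Given the tables, all constraints are drawn independently.

> **Construction. The key**
>
> 1. For $i=1,\dots,D-1$ and each $(v,\alpha)\in[N_i]\times\mathbb F_q$, draw a constraint $(e,s)$ of arity $k$ on $z_{i-1}$. Use $U$ if $z_i(v)=\alpha$, and $Q$ otherwise. Set $F^i_{v,\alpha}=f^{i-1}[e,s]$.
> 2. For $i=D$ and each $(v,\alpha)$, draw $4^h$ rows of $h$ constraints by the same rule. Let $F^D_{v,\alpha}$ be the OR, over the rows, of the AND of $f^{D-1}[e,s]$ along the row. Let $C^D_{v,\alpha}$ be the set of all terms of the DNFs $F^D_{v,\beta}$ with $\beta\ne\alpha$.
> 3. For $i=D+1,\dots,D+m$ and each $(v,\alpha)$, draw a constraint $(e,s)$ of arity $\ell$ on $z_{i-1}$. Use $U$ if $z_i(v)=\alpha$, and $Q'$ otherwise. Set $C^i_{v,\alpha}=\bigcup_l C^{i-1}_{e_l,s_l}$.
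> 4. To sample from $\mathcal D_y$, draw a fresh constraint $(e,s)$ of arity $\ell$ on $z_{D+m}$. Use $U$ if $y=1$, and $Q'$ if $y=0$. Output $\bigcup_l C^{D+m}_{e_l,s_l}$.

Figure 1: Generating the key and encoding a bit.

**Lemma 11.** *Every term in Figure 1 is a feature, and there are fewer than $n$ features. All the $N_i$ are quasi-polynomial in $n$, with $\log N_0=(\log n)^{\Omega(1)}$ and $N_D\ge n$. For a small enough constant $c_0>0$,*
$$M\le N_{D+m}\qquad\text{and}\qquad\ell^m=o\big(\log(1/\rho)\big).$$

*Proof.* Each substitution multiplies the width by at most $95b$, and step 2 contributes a further factor $h$. So all widths are at most $h(95b)^D=h\ell^m$. Since $h=O(m)$, the logarithm of the number of features is at most
$$h\ell^m\log(qN_0+1)=O\big(m(2\ell)^m\big)=o(\log n).$$

Every $\log N_i$ lies between $2^m$ and $2^{O(m)}$, and $m=\Theta(\log\log n)$. By (2),
$$\log N_D\ge(50\ell)^m\ge\log n,\qquad\log N_{D+m}\ge(10\ell^2)^m.$$
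Finally, $(10\ell^2)^m=\Theta((\log n)^{\gamma})$ and $\ell^m=\Theta((\log n)^{\gamma'})$, where
$$\gamma=\frac{\log(10\ell^2)}{\log(3\ell)}>2,\qquad\gamma'=\frac{\log\ell}{\log(3\ell)}<1.$$
Any positive $c_0<\min(\gamma-2,\,1-\gamma')$ will do. □

We may therefore regard the features as elements of $[n-1]$.

**Lemma 12.** *The key is good with probability $1-o(1)$.*

*Proof.* Condition on the tables and expose the layers in order.

*Step 1.* Call an entry $v$ of layer $i$ *bad* if $F^i_{v,\alpha}(z_0)\ne[z_i(v)=\alpha]$ for some $\alpha$. Layer 0 has no bad entries.

Suppose that at most an $\eta$ fraction of layer $i-1$ is bad. For a fresh constraint $(e,s)$ with $s=(z_{i-1})_e+u$, let $J=\{l:e_l\text{ is bad}\}$. This set is independent of $u$. It is $\eta$-spread, since $e$ is sampled uniformly without replacement. For $l\notin J$, the formula substituted for $[u_l=\beta]$ has the same truth value as that atom. By Proposition 5:

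$(*)$ *Except with probability $\eta/(2q)$, the DNF $f^{i-1}[e,s]$ is true at $z_0$ for a $U$-constraint and false at $z_0$ for a $Q$-constraint.*

For $i<D$, the entries of layer $i$ are thus bad independently, each with probability at most $\eta/2$. The bad fraction exceeds $\eta$ with probability at most $\exp(-\eta^2N_i/2)$. Summing over the layers, $(*)$ applies at $i=D$ with probability $1-o(1)$.

*Step 2.* For $i\ge D$, call layer $i$ *sound* if $C^i_{v,\alpha}$ meets $H$ whenever $\alpha\ne z_i(v)$. Call an entry $v$ *certified* if $C^i_{v,z_i(v)}$ misses $H$.

The error probability in $(*)$ is at most $1/16$. If $\alpha=z_D(v)$, each row is true with probability at least $2^{-h}$. So $F^D_{v,\alpha}$ is false with probability at most $\exp(-2^h)\le N_D^{-2}$. With probability $1-o(1)$ this happens for no $v$, and then layer $D$ is sound.

If $\alpha\ne z_D(v)$, then $F^D_{v,\alpha}$ is true with probability at most $4^h16^{-h}=4^{-h}$. So an entry fails to be certified with probability at most $q4^{-h}=o(1)$. By Markov's inequality, at least half of layer $D$ is certified with probability $1-o(1)$.

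*Steps 3 and 4.* Put $\rho_0=1/2$ and $\rho_{i+1}=(\rho_i/(4q))^\ell$. Then $\log(1/\rho_i)=O(\ell^i)$. By Lemma 11, $\rho_i\ge\rho=n^{-o(1)}$ for all $i\le m+1$.

Suppose that layer $D+i$ is sound and that at least a $\rho_i$ fraction of it is certified. Consider the set $\bigcup_lC^{D+i}_{e_l,s_l}$ for a fresh constraint $(e,s)$.

- For a $Q'$-constraint, $u\ne0$. Hence $s_l\ne z_{D+i}(e_l)$ for some $l$, and the set meets $H$.
- For a $U$-constraint, the set misses $H$ if $u=0$ and every $e_l$ is certified. Since $\rho_iN_{D+i}\ge2\ell$, this has probability at least $q^{-\ell}(\rho_i/2)^\ell\ge2\rho_{i+1}$.

For $i<m$, the next layer is therefore sound. By the Chernoff bound, at least a $\rho_{i+1}$ fraction of it is certified, except with probability $\exp(-\rho n/4)$. For $i=m$, the two statements above say that the key is good. □

**Lemma 13.** *Under Hypothesis 3, property (ii) of Proposition 10 holds.*

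*Proof.* Regard the $M$ constraints drawn in step 4 as layer $D+m+1$. The sets $B^t$ are computed from the constraints alone, without the tables. The computation has quasi-polynomial size, because an OR or AND of two DNFs, each stored as a set of fewer than $n$ features, costs $\mathrm{poly}(n)$.

Let $\mathcal H_i$ be the distribution of $(B^1,\dots,B^M)$ when every constraint in layers $1,\dots,i$ is replaced by a $U$-constraint. Then $\mathcal H_0$ is the real distribution. The last hybrid does not depend on $y$, and we take it as $\mathcal I$.

Compare $\mathcal H_{i-1}$ with $\mathcal H_i$. In both, the earlier layers consist of $U$-constraints. So $z_{i-1}$ is uniform and independent of the later tables and of all constraints, except those of layer $i$ that Figure 1 draws from $Q$ or $Q'$.

By averaging, fix the later tables and all other constraints without decreasing the distinguisher's advantage. This also fixes which positions of layer $i$ are exceptional. In $\mathcal H_{i-1}$ these positions hold independent planted constraints on a uniform $z_{i-1}$. In $\mathcal H_i$ they hold $U$-constraints.

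Write $N=N_{i-1}$. The number of exceptional positions is within the limit of Lemma 4:

- For $i<D$ it is at most $qN^{96b}$, and for $i=D$ it is at most $qh4^hN^{96b}$. Both are at most $N^{96b+1}\le N^{194b/2-1}$.
- For $D<i\le D+m$ it is at most $qN^{\ell/5}$, and in the last layer it is at most $M\le N$. Both are at most $N^{(\ell-1)/2-1}$.

Since $\log N\ge(\log n)^{\Omega(1)}$, the resulting circuit has size quasi-polynomial in $N$, with an exponent that does not depend on $i$ or $y$. By Lemma 4, each step has advantage at most $N_0^{-1/3}$. The total is at most $(401m+1)2^{-2^m/3}=o(1)$. □

This completes the proof of Proposition 10.

## 5 Sleeping Experts Problem

We feed the encoded bits into the game that Kanade and Steinke used for disjunctions. The action set is $A=[n-1]\cup\{\perp\}$.

> **Adversary.** Draw a key and a uniform string $y$. For $t=1,\dots,T$:
>
> 1. Draw $B^t\sim\mathcal D_{y^t}$ and set $S^t=B^t\cup\{\perp\}$.
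> 2. Set $p^t(\perp)=y^t$, and $p^t(a)=1-y^t$ for $a\in B^t$.

Figure 2: An oblivious adversary.

*Proof of Theorem 1.* Fix a quasi-polynomial-time algorithm and a horizon $T$ with $n\le T\le M$. Draw a sequence as in Figure 2, and let $\mu$ be the algorithm's expected payoff on that sequence. Note that $\rho^2n\to\infty$.

*The best ranking.* Let $\sigma$ list $H$ first, then $\perp$, then the remaining actions. It plays $\perp$ exactly when $B^t$ misses $H$. Given a good key, it earns 1 whenever $y^t=0$, and it earns 1 with probability at least $\rho$ when $y^t=1$. The rounds are independent given the key. So with probability $1-o(1)$,
$$P_\sigma\ge\frac T2+\frac{7\rho T}{16}. \tag{3}$$

*The algorithm.* Consider the following test of $y$ and $(B^t)_{t\le T}$. Run the algorithm on the resulting sequence $n$ times with independent coins, and let $\bar P$ be its average payoff. Accept if $\bar P\ge T/2+\rho T/8$. This test has quasi-polynomial size.

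Suppose first that the sets come from $\mathcal I$, independently of $y$. Then $y^t$ is a fair coin independent of everything the algorithm has seen when it chooses $a^t$. The payoff of each run is binomial, with mean $T/2$ and variance $T/4$. Hence $\bar P$ has mean $T/2$ and variance at most $T/4$. The test accepts with probability at most $16/(\rho^2T)=o(1)$.

By Proposition 10(ii), averaged over $y$, the test also accepts the real sequence with probability $o(1)$. Given the sequence, $\bar P$ has mean $\mu$ and variance at most $T^2/n$. So $|\bar P-\mu|\le\rho T/16$ with probability $1-o(1)$. It follows that, with probability $1-o(1)$,
$$\mu\le\frac T2+\frac{3\rho T}{16}. \tag{4}$$

Some sequence satisfies both (3) and (4), and on it the expected regret is at least $\rho T/4$. The theorem follows with $c=c_0/2$. □

## 6 Learning DNF

In Proposition 10(i), decoding errs on one side only. Repeating the encoding therefore gives examples that are labelled by a DNF with overwhelming probability.

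*Proof of Theorem 2.* Let $c=c_0/2$. Suppose a quasi-polynomial-time learner for $n'$-term DNF over $n'$ variables uses at most $L=\lfloor2^{(\log n')^{2+c}}\rfloor$ examples, for some large $n'$. We need only that it reaches error at most $1/10$ with probability at least $9/10$. Its time bound includes evaluating its hypothesis, and we enforce that bound on all inputs by a clock.

Apply Proposition 10 with $n=\lfloor\sqrt{n'}\rfloor$. For large $n'$ we have $(L+1)n\le M$.

Draw a key. To generate an example, choose a uniform label $y$ and independent sets $B_1,\dots,B_n\sim\mathcal D_y$. Set $x_{i,a}=\mathbb I(a\in B_i)$, and pad $x$ with zeros to length $n'$. Given the key, the examples are independent and identically distributed. Consider the $n$-term Boolean DNF
$$\Phi(x)=\bigvee_{i=1}^n\ \bigwedge_{a\in H}\bar x_{i,a}.$$

For a good key, $y=0$ forces $\Phi(x)=0$. If $y=1$, then $\Phi(x)=1$ except with probability $(1-\rho)^n\le e^{-\sqrt n}$. So a sample of $L+1$ examples is within statistical distance $o(1)$ of one labelled by $\Phi$.

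Train the learner on the first $L$ examples and use its hypothesis to predict the last label. The prediction is right with probability at least $0.81-o(1)$. If the sets come instead from $\mathcal I$, the last label is independent of everything the learner sees. The prediction is then right with probability exactly $1/2$. This contradicts Proposition 10(ii). □

## A Low-Degree Evidence for the Hypothesis

Planted CSPs are most often studied over the Boolean alphabet. We record that the usual low-degree calculation holds in the exact setting of Hypothesis 3. The proofs above do not use this appendix.

**Proposition 14.** *Let $Q$ be a fixed $d$-wise uniform distribution on $\mathbb F_q^k$, and consider instances with $L\le N^{d/2}$ constraints. Let $g$ be a sum of functions, each depending on at most $\Delta=N^{1/(d+2)}$ constraints. If $\mathbb E[g^2]\le1$ on uniform instances, then the means of $g$ on planted and uniform instances differ by $o(1)$.*

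*Proof.* Let $\lambda_z(e,s)=q^kQ(s-z_e)-1$, and let $\kappa(z,z')=\mathbb E[\lambda_z\lambda_{z'}]$, where the expectation is over a $U$-constraint. The likelihood ratio of an instance is
$$\sum_{I\subseteq[L]}\mathbb E_z\prod_{i\in I}\lambda_z(e^i,s^i).$$
These summands are mutually orthogonal, and those with $|I|>\Delta$ are orthogonal to $g$. By Cauchy–Schwarz, the squared difference of the means is at most $\sum_{1\le a\le\Delta}\binom La\mathbb E_{z,z'}[\kappa^a]$.

With $\omega$ a primitive $q$-th root of unity and $\hat Q(\xi)=\mathbb E_{u\sim Q}\,\omega^{\langle\xi,u\rangle}$, we have
$$\kappa(z,z')=\sum_{\xi\ne0}|\hat Q(\xi)|^2\;\mathbb E_e\,\omega^{\langle\xi,(z-z')_e\rangle}.$$
Only vectors $\xi$ with at least $d+1$ nonzero entries contribute.

Expand $\kappa^a$, and fix $\xi_1,\dots,\xi_a$ with $\nu\ge(d+1)a$ nonzero entries in total. The average over $z-z'$ vanishes unless every index placed at these $\nu$ positions appears there at least twice. In that case at least $\nu/2$ positions repeat an earlier one. Each position does so with conditional probability at most $2ka/N$. The event therefore has probability at most
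$$2^\nu(2ka/N)^{\nu/2}\le(8ka/N)^{(d+1)a/2}.$$

There are at most $q^{ka}$ choices of the $\xi_i$. Hence the sum is at most
$$\sum_{a\ge1}\Big(Lq^k(8k\Delta/N)^{(d+1)/2}\Big)^a=\sum_{a\ge1}\Big(O\big(N^{-1/(2d+4)}\big)\Big)^a=o(1).\qquad □$$
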